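# The Min–Max Regret of Universal Linear Least Squares Prediction to Within o(1)

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the sequential prediction of a real sequence bounded by $A$, under square error, relative to the best linear predictor of order $p$ chosen in hindsight. Singer, Kozat, and Feder identified $A^2p\ln n$ as the leading term of the min–max regret over $n$ samples. We show that, for every fixed $p$, this regret equals $A^2p\ln\big(n/(p\ln n)\big)+o(1)$, and we attain it with $O(p^2)$ operations per sample. No tuning of the Vovk–Azoury–Warmuth predictor achieves the negative $\ln\ln n$ term, and the term is absent from the regression problem. We then show that the leading coefficient $p$ is needed only against the zero predictor, and we characterize the optimal coefficient near every stable predictor.**

***Index Terms*—Individual sequences, linear prediction, min–max regret, universal algorithms.**

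## I. Introduction

Let $x^n=(x_1,\dots,x_n)$ be an arbitrary sequence with $|x_t|\le A$, and put $x_t=0$ for $t\le0$. A sequential algorithm $a$ forms a prediction $\hat x_t$ from the past and accumulates the loss $l_n(a)=\sum_{t\le n}(x_t-\hat x_t)^2$. A vector $w\in\mathbb R^p$ predicts $w^Tz_t$, where $z_t=(x_{t-1},\dots,x_{t-p})^T$, and its loss is written $l_n(w)$. The quantities of interest are

$$R_n(a)=\sup_{x^n}\Big\{l_n(a)-\inf_{w\in\mathbb R^p}l_n(w)\Big\},\qquad V_n=\inf_aR_n(a).$$

Singer, Kozat, and Feder [1] proved that the predictor of Vovk [2] and Azoury and Warmuth [3] has loss at most $l_n(w)+\delta|w|^2+A^2p\ln(1+nA^2/\delta)$. They also stated the lower bound $(1-\epsilon)A^2p\ln n-O(1)$ for every $\epsilon>0$. These results leave a gap of $o(\ln n)$. We first close it, by proving that

$$V_n=A^2p\,(\ln n-\ln\ln n-\ln p)+O\big((\ln n)^{-1/5}\big).\tag{1}$$

We then improve the leading term itself. A single algorithm, which does not know $n$, has a coefficient strictly below $A^2p$ against every $w\ne0$. Against a stable $w$ it attains a coefficient $A^2c(w)$ that cannot be lowered on any neighborhood of $w$. For $p=1$, $c(w)=1-w^2$.

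The closest precedent for (1) is due to Takimoto and Warmuth [4], who found the value $A^2(\ln n-\ln\ln n)+o(1)$ for competition with *constant* predictors. For $p=1$ and $x_t=\pm A$, the products $x_tx_{t-1}$ reduce our game to theirs, so the scalar lower bound in (1) is essentially known. That reduction covers neither real-valued sequences nor $p>1$.

For regression with regressors known in advance, Bartlett *et al.* [5] derived a min–max recursion, which Malek and Bartlett [6] ran forward in time under constraints on the data. Gaillard *et al.* [7] placed the worst-case regret for known regressors between $A^2p(\ln(n/p)-\ln\ln n-3)$ and $A^2p(\ln(1+n/p)+1)$. For arbitrary sequentially revealed regressors and $p\ge2$, sublinear regret against all of $\mathbb R^p$ is impossible [8]. We use the recursion of [5], [6], and replace its constraints by an argument based on the shift structure of $z_t$.

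Throughout, $p$ is fixed and $A$ is known. Regret scales as $A^2$, so we set $A=1$. By the same scaling, the strict bound $|x_t|<A$ of [1] gives the same $V_n$. We write $L=\ln n$, and $C$ denotes constants that depend only on $p$.

## II. Upper Bound

Let $r_t=\sum_{s\le t}x_sz_s$ and $G_t=\sum_{s\le t}z_sz_s^T$. The predictor of [1]–[3], which we call $F_\delta$, outputs

$$f_t=z_t^TJ_tr_{t-1},\qquad J_t=(\delta I+G_t)^{-1}.$$

A second predictor, $M_\delta$, is the forward recursion of [6] started from $P_0=I/\delta$. At time $t$ it takes the root $h_t\ge0$ of $h_t(1+h_t)=z_t^TP_{t-1}z_t$ and outputs $m_t$, where

$$P_t^{-1}=P_{t-1}^{-1}+\frac{z_tz_t^T}{1+h_t},\qquad m_t=z_t^TP_tr_{t-1}.$$

Thus

$$P_t^{-1}=\delta I+G_t-H_t,\qquad H_t=\sum_{s\le t}\frac{h_s}{1+h_s}z_sz_s^T,$$

and the regularizer $\delta I$ is gradually withdrawn as $H_t$ grows.

We combine predictors with Vovk's aggregating algorithm [2]. Given countably many predictors $a_k$, with weights $\pi_k$ summing to one and outputs $\hat x_{k,t}$ clipped to $[-1,1]$, it predicts

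$$\hat x_t=\frac12\ln\frac{\sum_k\pi_k\exp\{-[l_{t-1}(a_k)+(1-\hat x_{k,t})^2]/2\}}{\sum_k\pi_k\exp\{-[l_{t-1}(a_k)+(1+\hat x_{k,t})^2]/2\}}.$$

For all $n$ and $k$, its loss is at most $l_n(a_k)+2\ln(1/\pi_k)$. Clipping never increases the loss.

*Theorem 1:* Let $\delta_n=pL(1-L^{-1/5})$, and let $a$ aggregate $M_{\delta_n}$ and $F_1$ with weights $1-1/L$ and $1/L$. For all large $n$,

$$R_n(a)\le p\ln\frac{n}{p\ln n}+CL^{-1/5}.$$

This bound carries no penalty on the norm of $w$. Both components use rank-one updates, so the cost is $O(p^2)$ per sample.

### A. Outline of Proof of Theorem 1

We measure time by accumulated energy. For $\delta\ge1$, define

$$e_t=\frac{|z_t|^2}{p},\qquad S_t=\delta+\sum_{s\le t}e_s,\qquad \mu_t=\frac{e_t}{S_t},\qquad \rho_t=\frac{1+|r_t|}{S_t}.$$

Then $0\le e_t\le1$ and $\operatorname{tr}(\delta I+G_t)=pS_t$. The first lemma rests on the telescoping identity of [5].

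*Lemma 1:* Let $\hat w_t=P_tr_t$. For every $n$ and $w$,

$$l_n(M_\delta)-l_n(w)=\sum_{t\le n}h_tx_t^2+w^T(\delta I-H_n)w-(w-\hat w_n)^TP_n^{-1}(w-\hat w_n).\tag{2}$$

Moreover, $\sum h_t^2\le p^2/\delta$ and

$$\ln\det(P_n^{-1}/\delta)\le\sum_{t\le n}h_t\le p\ln\frac{S_n}{\delta}+\frac{p^2}{2\delta}.\tag{3}$$

If $H_n\succeq\delta I$, the regret of $M_\delta$ is therefore at most about $p\ln(n/\delta)$, and we want $\delta$ as large as possible. For an uncorrelated binary sequence, $h_t\approx p/t$ and $H_n\approx pLI$. The next lemma controls the effect of correlation.

*Lemma 2:* For every $t$ and every unit vector $u$,

$$\ln(S_t/\delta)-1\le\sum_{s\le t}\mu_s\le\ln(S_t/\delta),\tag{4}$$

$$\|\delta I+G_t-S_tI\|\le C\rho_tS_t,\tag{5}$$

$$\Big|\sum_{s\le t}\frac{(u^Tz_s)^2}{S_s}-\sum_{s\le t}\mu_s\Big|\le C+C\sum_{s\le t}\mu_s\rho_s.\tag{6}$$

The main step is that any sequence that is hard for $F_1$ must be nearly binary and nearly uncorrelated at most energy scales.

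*Lemma 3:* Let $1\le\delta\le n$ and $1+\ln\delta\le\gamma\le L$. If $l_n(F_1)-\inf_wl_n(w)\ge pL-\gamma$, then

$$H_n\succeq\big(pL-CL^{3/4}\gamma^{1/4}\big)I.$$

Every sequence is thus handled by one of the two components. The lemmas and the theorem are proved in the Appendix.

### B. Prediction Versus Regression

The saving of $p\ln\ln n$ requires both a different algorithm and the shift structure.

*Theorem 2:*

(a) For all large $n$ and every $\delta>0$, $R_n(F_\delta)\ge p\ln n-C$.

(b) For $n\ge p$, there are regressors in $[0,1]^p$, known in advance, on which every regression algorithm has regret at least $p(\ln\lfloor n/p\rfloor-6)$ against $[-\frac12,\frac12]^p$, for some labels in $\{-1,1\}$.

The proof is in the Appendix. Part (a) parallels a result of [4] for constant predictors. Part (b) removes the $\ln\ln n$ term from the lower bound of [7].

## III. Lower Bound

The following theorem completes the proof of (1).

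*Theorem 3:* For all large $n$, every sequential algorithm satisfies

$$R_n(a)\ge p\ln\frac{n}{p\ln n}-CL^{-1/5}.$$

We do not use the interleaved Markov chains of [1], whose optimal coefficient depends on $t$ modulo $p$ and so is not available to a fixed $w$. Instead, $M_\delta$ generates the data. Abernethy *et al.* [9] used such a distribution for constant predictors.

### A. Proof of Theorem 3

Take $\delta=pL(1+L^{-1/5})$ and $\epsilon=L^{-1/3}$. Let $\tau$ be the first time that $|\hat w_t|>\epsilon$, or $n$ if that is earlier. The identities (10) in the Appendix give

$$m_t=\frac{\hat w_{t-1}^Tz_t}{1+h_t},\qquad \hat w_t-\hat w_{t-1}=P_tz_t(x_t-m_t).$$

For $t\le\tau$ we have $|m_t|\le\sqrt p\,\epsilon<1$, and we draw $x_t\in\{-1,1\}$ with conditional mean $m_t$. The increments of $\hat w_t$ have norm at most $2\sqrt p/\delta$, so $|\hat w_t|\le2\epsilon$ for $t\le\tau$. After $\tau$, set $x_t=\hat w_\tau^Tz_t$. These values lie in $[-1,1]$, and $\hat w_\tau$ predicts them without loss.

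*Early stopping is rare.* Up to $\tau$, each coordinate of $\hat w_t$ is a martingale, and (10) gives $\sum_t(P_tz_t)_i^2\le1/\delta$ on every path. Hoeffding's lemma and the maximal inequality for the resulting exponential supermartingale yield

$$\Pr(\tau<n)\le2p\,e^{-\delta\epsilon^2/(2p)}\le2p\,e^{-L^{1/3}/2}.$$

*The regularizer is never exhausted.* For $t\le\tau$ we have $|r_t|=|P_t^{-1}\hat w_t|\le2p\epsilon S_t$, so $\rho_t\le C\epsilon$. By (3),

$$\|H_t\|\le C\big(1+\ln(S_t/\delta)\big)\le CS_t/\delta.$$

With (5), this gives

$$P_t^{-1}\succeq(1-C\epsilon)S_tI.\tag{7}$$

Hence $h_t=z_t^TP_tz_t\le(1+C\epsilon)p/S_t$. Now (4) and (6) give $H_\tau\preceq(1+C\epsilon)pLI\preceq\delta I$.

*The regret.* Since $m_t$ is the conditional mean up to $\tau$, we have $E\,l_\tau(a)\ge E\,l_\tau(M_\delta)$. Applying (2) at time $\tau$ with $w=\hat w_\tau$,

$$R_n(a)\ge E\big[l_\tau(M_\delta)-l_\tau(\hat w_\tau)\big]\ge E\sum_{t\le\tau}h_t.$$

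When $\tau=n$, we have $S_n\ge\delta+n-p\ge n$. By (3) and (7),

$$R_n(a)\ge\big(1-2pe^{-L^{1/3}/2}\big)\,p\ln\frac{(1-C\epsilon)n}{\delta}\ge p\ln\frac n{pL}-CL^{-1/5}.\qquad\blacksquare$$

## IV. Regret Against a Given Predictor

The hard sequences of Section III use a competitor close to zero. We now ask what can be achieved against other competitors.

For a given $w$, write $\xi_t=x_t-w^Tz_t$. Then

$$z_{t+1}=\Phi z_t+\xi_tb,$$

where $\Phi$ is the companion matrix of $w$ and $b=(1,0,\dots,0)^T$. Call $w$ *stable* if $\Phi$ has spectral radius below one. In that case let

$$\Sigma=\sum_{k\ge0}\Phi^kbb^T(\Phi^k)^T\succ0,\qquad Q(z)=z^T\Sigma^{-1}z.$$

A *burst* is a martingale difference sequence $(\xi_t)$ on a finite probability space that vanishes after finitely many steps. Define

$$c(w)=\sup\frac{E\sum_t\xi_t^2Q(z_t)}{E\sum_t\xi_t^2},$$

where the supremum is over nonzero bursts that, from $z_1=0$, keep all states in the cube $\mathcal X=[-1,1]^p$.

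For example, if $w=(0,\dots,0,\omega)$, then $Q(z)=(1-\omega^2)|z|^2$. Long bursts with binary outputs approach the maximum of $Q$, so $c(w)=p(1-\omega^2)$. We have no closed form for general $w$.

*Theorem 4:* There are a constant $\kappa>0$ and a sequential algorithm $a$, both independent of $n$, such that for all large $n$ and all $x^n$:

(a) $R_n(a)\le p(\ln n-\ln\ln n)+C\ln\ln\ln n$.

(b) For every $w\in\mathbb R^p$,
$$l_n(a)-l_n(w)\le p\big(1-\tfrac12\min\{|w|^2,\kappa\}\big)\ln n+C.$$

(c) For every compact set $W$ of stable vectors, uniformly in $x^n$,
$$l_n(a)-\inf_{w\in W}l_n(w)\le\Big(\sup_{w\in W}c(w)+o(1)\Big)\ln n.$$

We make no claim about the computational cost of this algorithm. Part (c) uses the following lemma, which turns the definition of $c(w)$ into a pathwise inequality in the manner of Burkholder's method [10]. Both proofs are in the Appendix. Constants $K$ may depend on $w$ and on other fixed choices, but not on $n$ or on the parameters $\eta$ and $\delta$.

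*Lemma 4:* If $w$ is stable and $\lambda>c(w)$, there are functions $\alpha,\beta$ on $\mathcal X$, with $|\alpha(z)|\le K|z|$ and $|\beta(z)|\le K$, such that

$$\xi^2(Q(z)-\lambda)\le\beta(z)-\beta(z')+\alpha(z)\xi\tag{8}$$

whenever $z$ and $z'=\Phi z+\xi b$ lie in $\mathcal X$.

We also need one consequence of stability. Summing the expansion of $z_{s+1}z_{s+1}^T$ and inverting the map $X\mapsto X-\Phi X\Phi^T$ shows that every bounded sequence satisfies

$$\Big\|G_t-\Sigma\sum_{s\le t}\xi_s^2\Big\|\le K\Big(1+\Big|\sum_{s\le t}\xi_sz_s\Big|\Big).\tag{9}$$

### A. Lower Bound Near a Given Predictor

*Theorem 5:* For every stable $w$ and every neighborhood $W$ of $w$,

$$\inf_a\sup_{x^n}\Big\{l_n(a)-\inf_{u\in W}l_n(u)\Big\}\ge(c(w)-o(1))\ln n.$$

With Theorem 4(b), this also shows that $c(w)<p$ for every stable $w\neq0$.

*Proof:* Fix $c'<c(w)$. After a slight shrinking, some burst has ratio above $c'$ and keeps the state in $(1-2\epsilon)\mathcal X$, for some $\epsilon>0$. Let $(\xi_t)$ consist of independent copies of it separated by long runs of zeros, and let $\bar z_t$ be the resulting state. For long enough runs, earlier copies have uniformly small effect. Then $\bar z_t\in(1-\epsilon)\mathcal X$ and, almost surely,

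$$\frac1t\sum_{s\le t}\xi_s^2\to\nu>0,\qquad \liminf_t\frac1t\sum_{s\le t}\xi_s^2Q(\bar z_s)\ge c'\nu,\qquad \frac1t\sum_{s\le t}\bar z_s\bar z_s^T\to\nu\Sigma.$$

The first two statements follow from the strong law. The third follows from (9), since $\xi_s\bar z_s$ is a bounded martingale difference.

Take $\eta$ small and then $\delta$ large. Let $u_t$ minimize $l_t(u)+\delta|u-w|^2$, and let $\tau\le\infty$ be the first time that $|u_t-w|>\eta$. Generate $x_t=u_{t-1}^Tz_t+\xi_t$ for $t\le\tau$, and $x_t=u_\tau^Tz_t$ afterwards. With $g_t=z_t^TJ_tz_t$, the recursive least squares identities for $t\le\tau$ are

$$u_t-u_{t-1}=J_tz_t\xi_t,\qquad l_t(u_t)+\delta|u_t-w|^2=\sum_{s\le t}(1-g_s)\xi_s^2.$$

This sequence is bounded by one. Indeed, cutting off the input at $\tau$ replaces $\bar z_t$ by a conditional expectation, which remains in $(1-\epsilon)\mathcal X$. As long as the actual states lie in $\mathcal X$, the coefficients in use are within $\eta+K/\delta\le2\eta$ of $w$. By stability, the next state is then within $K\eta\le\epsilon$ of the cut-off reference state, and induction applies.

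Compare any algorithm with $u_{\tau\wedge n}\in W$. Its expected loss is at least $E\sum_{t\le\tau\wedge n}\xi_t^2$, so its expected regret is at least $E\sum_{t\le\tau\wedge n}g_t\xi_t^2$.

Since $J_tz_tz_t^TJ_t\preceq J_{t-1}-J_t$, we have $\sum|J_tz_t|^2\le p/\delta$. Doob's inequality gives $\Pr(\tau<\infty)\le K/(\delta\eta^2)$. On $\{\tau=\infty\}$ we have $|z_t-\bar z_t|\le K\eta$, so $g_t\ge(Q(\bar z_t)-K\eta)/(\nu t)$ for large $t$. Summation by parts gives

$$\liminf_n\frac1{\ln n}\sum_{t\le n}g_t\xi_t^2\ge c'-K\eta$$

on that event. Apply Fatou's lemma, and let $\delta\to\infty$, $\eta\to0$, and $c'\to c(w)$, in that order. $\blacksquare$

## Appendix

### A. Proof of Lemma 1

The Sherman–Morrison formula and the determinant lemma give

$$P_tz_t=\frac{P_{t-1}z_t}{1+h_t},\quad z_t^TP_tz_t=h_t,\quad P_{t-1}-P_t=P_tz_tz_t^TP_t,\quad \frac{\det P_{t-1}}{\det P_t}=1+h_t.\tag{10}$$

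Consequently,

$$r_t^TP_tr_t-r_{t-1}^TP_{t-1}r_{t-1}=2x_tm_t-m_t^2+h_tx_t^2,$$

and so $l_n(M_\delta)=\sum(1+h_t)x_t^2-r_n^TP_nr_n$. Subtracting $l_n(w)=\sum x_t^2-2w^Tr_n+w^TG_nw$ and completing the square yields (2).

Next, $h_t^2\le p|P_tz_t|^2=p\operatorname{tr}(P_{t-1}-P_t)$, so $\sum h_t^2\le p^2/\delta$. By the arithmetic–geometric mean inequality,

$$\sum\ln(1+h_t)=\ln\det(P_n^{-1}/\delta)\le p\ln(S_n/\delta).$$

Now (3) follows from $\ln(1+h)\le h\le\ln(1+h)+h^2/2$. $\blacksquare$

### B. Proof of Lemma 2

Summing $\mu_s\le\ln(S_s/S_{s-1})\le\mu_s+1/S_{s-1}-1/S_s$ gives (4).

For $i<j$, the entry $(G_t)_{ij}$ equals $(r_{t-i})_{j-i}$, which is within $p$ of $(r_t)_{j-i}$. The diagonal entries of $\delta I+G_t$ are within $p$ of their mean $S_t$. This proves (5).

For any sequence with $d_0=0$, summation by parts reads

$$\sum_{s\le t}\frac{d_s-d_{s-1}}{S_s}=\frac{d_t}{S_t}+\sum_{s\le t}\mu_s\frac{d_{s-1}}{S_{s-1}}.\tag{11}$$

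Take $d_s=u^T(\delta I+G_s)u-S_s$. Then $|d_t|\le pS_t$ and $|d_{s-1}|/S_{s-1}\le C\rho_{s-1}\le C\rho_s$, which proves (6). $\blacksquare$

### C. Proof of Lemma 3

*Step 1: Large coefficients gain only a constant.* Let $B=(p+1)4^p$. We claim that for every $w$ there is a $\tilde w$ with

$$l_n(\tilde w)+|\tilde w|^2\le l_n(w)+B.\tag{12}$$

We use the classical reflection of roots. The loss $l_n(w)$ is the output energy, up to time $n$, of the filter $1-\sum_kw_ks^k=\prod_{i=1}^p(1-\zeta_is)$, where $s$ is the delay. Divide each factor with $|\zeta_i|>1$ by $-\zeta_i$. This does not increase the energy, and the factor becomes $s-\chi$ with $|\chi|<1$.

Replace these factors one at a time by $1-\bar\chi s$. If $y_t$ is the output of the other factors, then $|y_t|\le2^{p-1}$ and

$$|y_t-\bar\chi y_{t-1}|^2-|y_{t-1}-\chi y_t|^2=(1-|\chi|^2)(|y_t|^2-|y_{t-1}|^2).$$

Each replacement thus adds at most $4^{p-1}$ to the energy. The final filter is real, has constant term one, and has absolute coefficient sum at most $2^p$. This proves (12).

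By (12), the minimizer of $l_t(w)+|w|^2$ has squared norm at most $B$ for every bounded sequence. For $F_1$, the vector $J_tr_{t-1}$ is this minimizer for the sequence $x_1,\dots,x_{t-1},0$. Hence $f_t^2\le Ce_t$.

*Step 2: The regret of $F_1$.* For any $F_\delta$, put $g_t=z_t^TJ_tz_t$ and $q_t=r_t^TJ_tr_t$. The Sherman–Morrison formula gives the standard identity [2], [3]

$$q_t-q_{t-1}=2x_tf_t+g_tx_t^2-\frac{f_t^2}{1-g_t}.\tag{13}$$

Summing it,

$$l_n(F_\delta)-\min_w\{l_n(w)+\delta|w|^2\}=\sum_{t\le n}g_t\Big(x_t^2-\frac{f_t^2}{1-g_t}\Big).\tag{14}$$

Also $\sum g_t\le\ln\det(I+G_n/\delta)$, because $1-g_t=\det J_t/\det J_{t-1}$. These facts hold for arbitrary regressors.

In the rest of this proof, $f_t,g_t,q_t$ refer to $F_1$, while $S_t$ and $h_t$ use the given $\delta$. Then $\sum_{s\le t}g_s\le p\ln S_t$, and $g_t\ge\mu_t$ since $I+G_t\preceq pS_tI$. The hypothesis, (12), and (14) give

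$$pL-\gamma\le B+p\ln S_n-\sum\mu_t(1-x_t^2+f_t^2).$$

Using $S_n\le2n$ and (4), we conclude that

$$\sum\mu_t(1-x_t^2+f_t^2)\le C\gamma,\qquad L-C\gamma\le\sum\mu_t\le2L.\tag{15}$$

*Step 3: The sequence is nearly binary.* Put $y_t=x_t^2$. Since $(y_{t-1}-y_t)_+\le y_{t-1}(1-y_t)$ and $y_{t-1}\le pe_t$,

$$|y_t-y_{t-1}|\le2pe_t(1-y_t)+(y_t-y_{t-1}).$$

By (11), $\sum(y_t-y_{t-1})/S_t\le1$. Thus (15) gives $\sum|y_t-y_{t-1}|/S_t\le C\gamma$.

Since $e_t$ is the average of $y_{t-1},\dots,y_{t-p}$ and $S_t$ is nondecreasing, it follows that $\sum|e_t-y_t|/S_t\le C\gamma$. Together with (15), this yields

$$\sum\mu_t(1-e_t)\le C\gamma,\qquad \sum x_t^2/S_t\le CL.\tag{16}$$

*Step 4: The sequence is nearly uncorrelated.* Step 1 gives $f_t^2\le e_tf_t^2+Ce_t(1-e_t)$, so $\sum f_t^2/S_t\le C\gamma$. By (16) and Cauchy–Schwarz, $\sum|x_tf_t|/S_t\le C\sqrt{L\gamma}$.

From (13), $q_t\le2\sum_{s\le t}|x_sf_s|+p\ln S_t$. Also $|r_t|^2\le pS_tq_t$. Therefore

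$$\sum\mu_t\rho_t^2\le C\sum_t\frac{e_t}{S_t^2}\Big(1+\ln S_t+\sum_{s\le t}|x_sf_s|\Big)\le C+C\sum_s\frac{|x_sf_s|}{S_s}\le C\sqrt{L\gamma}.$$

Here we used $\int_1^\infty(1+\ln v)v^{-2}dv=2$ and $\sum_{t\ge s}e_t/S_t^2\le1/S_{s-1}\le2/S_s$. A second application of Cauchy–Schwarz gives

$$\sum\mu_t\rho_t\le CL^{3/4}\gamma^{1/4}.\tag{17}$$

*Step 5: Conclusion.* Since $P_t^{-1}\preceq\delta I+G_t$, (5) gives $h_t\ge p\mu_t(1-C\rho_t)$. For a unit vector $u$ we have $(u^Tz_t)^2\le pe_t$, and so

$$u^TH_nu\ge\sum(h_t-h_t^2)(u^Tz_t)^2\ge p\sum\frac{(u^Tz_t)^2}{S_t}-C\sum\mu_t(1-e_t)-C\sum\mu_t\rho_t-C.$$

By (6) and (15)–(17), this is at least $pL-CL^{3/4}\gamma^{1/4}$. $\blacksquare$

### D. Proof of Theorem 1

Take $\delta=\delta_n$, $\gamma=4p\ln L$, and $n$ large. If the regret of $F_1$ on $x^n$ is below $pL-\gamma$, the regret of the aggregate is at most

$$pL-\gamma+2\ln L\le p\ln\frac n{pL}.$$

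Otherwise Lemma 3 gives $H_n\succeq\delta_nI$, because $L^{3/4}\gamma^{1/4}=o(L^{4/5})$. By Lemma 1, the regret of the aggregate is then at most

$$p\ln\Big(1+\frac n{\delta_n}\Big)+\frac{p^2}{2\delta_n}-2\ln\Big(1-\frac1L\Big)\le p\ln\frac n{pL}+CL^{-1/5}.\qquad\blacksquare$$

### E. Proof of Theorem 2

(a) For $t\le n/2$, let $x_t$ follow a periodic $\pm1$ de Bruijn sequence, in which every word of length $p+1$ occurs once per period. Afterwards let $x_t=1$.

In the first half, $|r_t|\le C$ and $\|G_t-tI\|\le C$, so $q_t\le C$. In the second half, $G_t\succeq(n/3)I$ and $q_t\le n$. Throughout, $g_t\le C/t$, and at the end $|r_n|\ge n/3$. These bounds are uniform in $\delta$.

Since $J_tz_t=(1-g_t)J_{t-1}z_t$, Cauchy–Schwarz gives $f_t^2/(1-g_t)\le g_tq_{t-1}$. Moreover, $\sum g_t^2q_{t-1}\le C$. Put $d=n\delta/(n+\delta)$. By (14), the regret is at least

$$\sum g_t+r_n^T(G_n^{-1}-J_n)r_n-C\ \ge\ p\ln\frac{n+\delta}{1+\delta}+\frac dC-C.$$

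Here we used $g_t\ge p/(\delta+t+C)$ for $p<t\le n/2$, and $G_n\preceq pnI$. Finally, $(n+\delta)/(1+\delta)\ge n/(1+d)$, and $d/C-p\ln(1+d)$ is bounded below.

(b) Devote $N=\lfloor n/p\rfloor$ rounds to each coordinate, and use zero regressors and fair labels in any remaining rounds. In the $t$th round of a coordinate, the regressor is $\sqrt{a_t}$ times its basis vector, where $a_t=t/N$. The label is $\pm1$ with mean $\theta\sqrt{a_t}$. The parameters $\theta$ are independent across coordinates, with density $2\cos^2(\pi\theta)$ on $[-\frac12,\frac12]$.

As in [7], we use the van Trees inequality [11]: the Bayes squared error is at least the reciprocal of the sum of the prior information and the expected sample information. The prior information is $4\pi^2$, and round $t$ contributes at most $j_t=a_t/(1-a_t/4)$.

Put $I_t=4\pi^2+\sum_{s\le t}j_s$. Then $I_{t-1}\ge t^2/(2N)$ and $j_t-a_t\le a_t^2/3$. The expected regret per coordinate is at least

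$$\sum_{t\le N}\frac{a_t}{I_{t-1}}\ge\ln\frac{I_N}{I_0}-\frac23\ge\ln\frac N{8\pi^2}-\frac23\ge\ln N-6.\qquad\blacksquare$$

### F. Proof of Lemma 4

Choose $1<\sigma_0<\sigma_1<\sigma_2$ with $\sigma_2^2c(w)<\lambda$. By scaling, a burst that starts at zero and stays in $\sigma_2\mathcal X$ satisfies

$$E\sum\xi_t^2\big(Q(z_t)-\sigma_2^2c(w)\big)\le0.\tag{18}$$

The set $\mathcal Z=\{z:\Phi^kz\in\mathcal X\text{ for all }k\ge0\}$ is a compact, convex, $\Phi$-invariant neighborhood of zero. For $z\in\sigma_1\mathcal Z$, let $\beta_0(z)\ge0$ be the supremum of $E\sum\xi_t^2(Q(z_t)-\lambda)$ over bursts that start at $z_1=z$ and stay in $\sigma_1\mathcal Z$.

*The function $\beta_0$ is bounded.* Given such a burst, drive a state $\tilde z_t$ from zero with the input $\phi_t\xi_t$, where $\phi_t=\min\{1,t/N\}$. The error $y_t=\tilde z_t-\phi_{t-1}z_t$ obeys

$$y_1=0,\qquad y_{t+1}=\Phi y_t-(\phi_t-\phi_{t-1})\Phi z_t.$$

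Hence $\sup|y_t|\le K/N$ and $\sum|y_t|\le K$. For a large $N$, independent of the burst, $\tilde z_t$ stays in $\sigma_2\mathcal X$. The payoffs of the two bursts differ by at most $KN$, so (18) bounds $\beta_0$.

*It vanishes near zero.* Starting the same burst from zero instead of $z$ moves every state by at most $K|z|$. For small $z$, (18) and $\sigma_2^2c(w)<\lambda$ then give $\beta_0(z)=0$.

*The inequality on $\sigma_0\mathcal Z$.* For $z\in\sigma_0\mathcal Z$, set

$$\psi(\xi)=\xi^2(Q(z)-\lambda)+\beta_0(\Phi z+\xi b)-\beta_0(z).$$

Its domain contains an interval around zero that is independent of $z$. Prefixing one step to nearly optimal bursts shows that $\psi(0)\le0$, and that $E\psi(\xi)\le0$ for every two-point $\xi$ with mean zero. Hence $\psi(\xi_+)/\xi_+\le\psi(\xi_-)/\xi_-$ whenever $\xi_-<0<\xi_+$.

It follows that $\alpha_0(z)=\sup_{\xi>0}\psi(\xi)/\xi$ is uniformly bounded and satisfies $\psi(\xi)\le\alpha_0(z)\xi$. For small $z$ we have $\psi(\xi)=O(\xi^2)$, which forces $\alpha_0(z)=0$. Extend $\alpha_0$ and $\beta_0$ by zero. They satisfy (8) when $z,z'\in\sigma_0\mathcal Z$, and elsewhere in $\mathcal X$ they violate it by at most a constant.

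*Extension to $\mathcal X$.* Let $\Pi(z)=\sum_{k\ge0}2^{-k}\operatorname{dist}(\Phi^kz,\mathcal X)$. This function is convex and Lipschitz, and it vanishes exactly on $\mathcal Z$. It is thus bounded away from zero on $\mathcal X\setminus\sigma_0\mathcal Z$, so the violation is at most $K_0(\Pi(z)+\Pi(z'))$ for some $K_0$.

For $z\in\mathcal X$ we have $\Pi(\Phi z)=2\Pi(z)$. A subgradient at $\Phi z$ therefore gives $\Pi(z')\ge2\Pi(z)+\alpha_1(z)\xi$, where $\alpha_1$ is bounded and vanishes near zero. Equivalently,

$$\Pi(z)+\Pi(z')\le3\Pi(z')-3\Pi(z)-2\alpha_1(z)\xi.$$

Take $\beta=\beta_0-3K_0\Pi$ and $\alpha=\alpha_0-2K_0\alpha_1$. $\blacksquare$

### G. Proof of Theorem 4

It suffices to give one algorithm for each part, since aggregating the three costs a constant.

(a) Aggregate $F_1$ with the predictors $M_{2^k}$, $k\ge0$, giving the latter weights proportional to $(k+1)^{-2}$. Choose $k$ with $\delta_n/2<2^k\le\delta_n$. As in the proof of Theorem 1, either $F_1$ or $M_{2^k}$ has regret at most $p(L-\ln L)+C$ on $x^n$. Aggregation adds at most $4\ln(k+1)+C\le C\ln\ln L$.

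(b) Aggregate $F_1$ and $M_1$, and apply Lemma 3 with $\delta=1$ and $\gamma=p\kappa L/2$. For small $\kappa$ and large $n$, either $F_1$ has regret below $p(1-\kappa/2)L$, or $H_n\succeq(1+pL/2)I$. In the second case, Lemma 1 gives $l_n(M_1)-l_n(w)\le p(1-|w|^2/2)L+C$.

(c) Fix a stable $w$ and $\lambda>c(w)$, and take $\delta=1$. With $\alpha$ from Lemma 4, put

$$\varphi_t=\big(z_t,\ \alpha(z_t)+2Q(z_t)w^Tz_t\big),\qquad |\varphi_t|\le K|z_t|.$$

Let $F^{(s)}$ be $F_1$ run on the regressors $(z_t,\varphi_t\mathbf 1\{t\le s\})$. Let $a$ aggregate $M_1$ and the $F^{(s)}$, $s\ge1$, with weights $1/2$ and $1/(2s(s+1))$.

Suppose $|u-w|\le\eta$, with $\eta$ small. Apply (14) to $F^{(s)}$ with the competitor $(u,v)$, and minimize over $v$. For every $s\le n$,

$$l_n(a)-l_n(u)\le KL-\frac1{KS_s}\Big|\sum_{t\le s}(x_t-u^Tz_t)\varphi_t\Big|^2.$$

We may assume that the left side is positive. Then, with $\xi_t=x_t-w^Tz_t$ and $\epsilon_s=\eta S_s+L/\eta$,

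$$\Big|\sum_{t\le s}\xi_t\varphi_t\Big|\le K\big(\eta S_s+\sqrt{LS_s}\big)\le K\epsilon_s\qquad(s\le n).\tag{19}$$

Put $\theta=p/\operatorname{tr}\Sigma$. From (9), its trace, and $\|H_s\|\le CL$, we obtain

$$\sum_{t\le s}\xi_t^2=\theta S_s+O(\epsilon_s),\qquad P_s^{-1}=\theta S_s\Sigma+O(\epsilon_s).$$

Call $t$ *late* if $S_t\ge L/\eta^2$. At late times, $h_t=Q(z_t)/(\theta S_t)+O(\eta\mu_t)$. By (3) and (4), the other times contribute $o(L)$ to both $\sum h_t$ and $\sum\mu_t$.

Define

$$d_s=\sum_{t\le s}Q(z_t)\big(x_t^2-(w^Tz_t)^2\big)=\sum_{t\le s}Q(z_t)\big(\xi_t^2+2\xi_tw^Tz_t\big).$$

Lemma 4 and (19) give $d_s\le(\lambda\theta+K\eta)S_s$ at late times, and $|d_s|\le KS_s$ at all times. Lemma 1 and (11) now yield

$$\begin{aligned}l_n(M_1)-l_n(u)&\le\sum h_t\big(x_t^2-(w^Tz_t)^2\big)+K\eta L+K\\&\le\frac1\theta\sum\frac{d_t-d_{t-1}}{S_t}+K\eta L+o(L)\le(\lambda+K\eta)L+o(L).\end{aligned}$$

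Thus, whenever $c(w)<\lambda'$, there are an open ball around $w$ and an algorithm whose regret against that ball is at most $\lambda'L$ for large $n$. For each rational $\lambda'$, choose countably many such balls covering the stable vectors with $c(w)<\lambda'$. Aggregate all the resulting algorithms with fixed positive weights. A compact $W$ with $\sup_Wc<\lambda'$ is covered by finitely many of the balls chosen for $\lambda'$, so aggregation adds only a constant. $\blacksquare$
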